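# A One-Phase 3-Approximation for Two-Stage Metric Facility Location with Explicit Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravi and Sinha proved that two-stage stochastic metric uncapacitated facility location, with an explicit list of scenarios and arbitrary scenario-dependent opening costs, has a polynomial-time 8-approximation. We give a short, self-contained proof, which yields the ratio 3. The algorithm is a double loop that raises one number at a time. It solves no linear program, forms no clusters, and never closes a facility. The ratio 3 was already known, and the contribution is the simpler argument.

## 1. Introduction

A planner often has to choose sites for facilities before knowing where demand will appear. Building early may put capacity in the wrong place, while waiting may mean higher prices or unavailable sites. Two-stage stochastic optimization models this choice by listing the possible futures and asking for the plan of least expected cost.

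Ravi and Sinha [12] gave approximation algorithms for five problems in this model. We take as their main theorem the most involved of these results, the 8-approximation for metric facility location [12, Theorem 6]. The other four problems are not considered here.

The standard proofs of a constant ratio first build an intermediate object, either a fractional solution or an overly large set of tentative facilities. A second procedure then turns it into a solution. This paper shows that the second procedure can be dropped. It is enough for a client to stop raising its budget once an open facility lies within *three times* that budget.

## 2. Background

### 2.1. Two-stage model

In the first stage we may buy resources at known prices. One of $m$ explicitly listed scenarios then occurs, scenario $k$ with probability $p_k$. The scenario fixes the demands and a new set of prices, at which we complete the solution. A $\rho$-approximation algorithm runs in polynomial time and returns a plan whose expected cost is at most $\rho$ times the minimum.

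### 2.2. Literature review

Ravi and Sinha adapt the method of Shmoys, Tardos and Aardal [14]. They solve a linear program (LP), filter its solution, and round it by a clustering procedure with one case for each stage. Jiang [7], working in a variant of the model, obtains the ratio 5 from this rounding by choosing other constants.

Shmoys and Swamy [13] use the LP solution to assign each client-scenario pair to a stage. They then call an LP-based algorithm for deterministic facility location. The reduction is short, but a complete proof must also analyze that algorithm. Byrka and Srinivasan [2] develop this approach to reach the ratio 2.2975.

The closest earlier result is the primal-dual 3-approximation of Mahdian [9], which adapts the scheme of Jain and Vazirani [6]. (We have not consulted the text of [9], so our comparison is with that scheme.) The scheme raises dual variables simultaneously and opens facilities tentatively. A second phase keeps a maximal independent set in a conflict graph and reroutes the clients of the discarded facilities. Nagarajan and Williamson [11] use the same two phases for the related problem of facility leasing.

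Our proof borrows the following ideas.

- The budgets, the payments and the three-edge use of the triangle inequality come from Jain and Vazirani [6].
- Raising one budget at a time to the next distance value is the dual ascent of Bilde and Krarup [1] and Erlenkotter [3]. Louveaux and Peeters [8] used dual ascent in an exact method for a stochastic model.
- Declining to open a facility near an open one appears in the deterministic algorithm of Mettu and Plaxton [10], with radii computed in advance.
- Making one copy of each resource per scenario is the device used for set cover in [12, Section 7].

### 2.3. Our results

We prove that the metric problem of [12] has a deterministic 3-approximation (Theorem 1). Demands may be arbitrary non-negative numbers, and the opening costs in different stages and scenarios need not be related. As in [12], the guarantee also holds against the LP relaxation.

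What we add is the stopping rule described in the introduction, and the observation that it makes pruning unnecessary (Lemma 1). We are not aware of an earlier use of the rule for this purpose. Figure 1 compares the proofs.

| Proof | First step | Second step |
|---|---|---|
| Ravi and Sinha [12] | Solve an LP | Filter, cluster and round |
| Shmoys and Swamy [13] | Solve an LP | Split by stage, then run a deterministic-case algorithm |
| Primal-dual scheme [6, 9] | Raise budgets simultaneously, open tentatively | Prune conflicts and reroute |
| This paper | Raise budgets one at a time, open permanently | None |

**Fig. 1.** Steps in the proofs of a constant ratio

## 3. Facility location

### 3.1. Definition

An instance of stochastic facility location (SFL) has facilities $F$ and clients $D$ in a metric space with distances $c_{ij}$. Scenario $k\in\{1,\dots,m\}$ has probability $p_k>0$ and gives client $j$ a demand $d_j^k\ge 0$. Opening facility $i$ costs $f_i^0$ in the first stage and $f_i^k$ in scenario $k$. These costs lie in $[0,\infty]$.

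In scenario $k$, each client pays its demand times its distance to the nearest facility opened in the first stage or in that scenario. The goal is to minimize the expected total of opening and service costs. We assume that the finite data are rational and that some solution has finite cost.

It is convenient to absorb the probabilities into the notation. Put $p_0=1$.

- A *copy* is a pair $a=(i,k)$ with $0\le k\le m$ and $f_i^k<\infty$. Its *label* is $k$ and its cost is $f_a=p_kf_i^k$.
- A *request* is a pair $u=(j,k)$ with $1\le k\le m$ and $d_j^k>0$. Its weight is $w_u=p_kd_j^k$.
- The distance $c_{au}$ between a copy $a$ of facility $i$ and a request $u=(j,k)$ is $c_{ij}$ if $a$ has label $0$ or $k$. Otherwise it is $\infty$.

Write $c(u,T)=\min_{a\in T}c_{au}$, with $c(u,\emptyset)=\infty$. SFL asks for a set $T$ of copies minimizing

$$\operatorname{cost}(T)=\sum_{a\in T}f_a+\sum_u w_u\,c(u,T).$$

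If copies $a$ and $b$ have the same label, then for all requests $u,u'$,

$$c_{au}\le c_{au'}+c_{bu'}+c_{bu}. \tag{1}$$

Indeed, if the right side is finite, both requests can use that label, and (1) is the triangle inequality of the original metric.

### 3.2. Non-triviality of the problem

Inequality (1) can fail when the labels differ, so results for deterministic metric facility location do not apply directly. For instance, Jain et al. [5] remove the second phase of [6] by letting connected clients withdraw their payments. This amounts to greedily choosing a facility and a set of new clients of least cost per client, in the spirit of Hochbaum [4].

That rule fails for SFL. Take one facility and one unit-demand client at the same point, with $m$ equally likely scenarios. Let the first-stage copy cost $2$, and let the copy with label $k\ge1$ cost $1/k$. When scenarios $1,\dots,k$ remain, the first-stage copy costs $2/k$ per request, so the greedy rule prefers copy $k$. It pays $1+\frac12+\dots+\frac1m$ in total, although a solution of cost $2$ exists. The algorithm below therefore never withdraws a payment.

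### 3.3. Algorithm

We maintain a set $S$ of open copies and a *budget* $v_u\ge0$ for each request. Request $u$ *pays* $w_u(v_u-c_{au})^+$ to copy $a$, where $x^+=\max\{x,0\}$. No copy may be overpaid:

$$\sum_u w_u(v_u-c_{au})^+\le f_a\qquad\text{for every copy } a. \tag{2}$$

A copy is *tight* if equality holds in (2). A request is *served* if $c(u,S)\le 3v_u$.

Let $0=r_0<r_1<\dots<r_q=\infty$ be the distinct values among $0$, $\infty$ and the distances $c_{au}$.

1. Start with $S=\emptyset$ and all budgets zero.
2. In rounds $t=1,\dots,q$, give each request $u$ one turn, in any order. If $u$ is served, skip it. Otherwise:

   (a) Raise $v_u$ as far as (2) allows, but not beyond $r_t$.

   (b) If $v_u<r_t$, the increase was stopped by a tight copy $b$ with $c_{bu}\le v_u$. Add one such copy to $S$.
3. Output $S$.

Step 2(b) makes $u$ served, and a served request stays served. Hence a request that is not skipped in round $t$ begins its turn with budget exactly $r_{t-1}$. Every request is at finite distance from some copy, so (2) keeps its budget below $r_q=\infty$. Thus all requests are served at the end.

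Payments never decrease. So once a copy is tight, the payments to it never change.

**Lemma 1.** *No request makes positive payments to two copies in $S$ with the same label.*

*Proof.* Suppose that $u'$ does so, to copies $a$ and $b$. Say $b$ was opened later than $a$, in round $t$, on the turn of request $u$. At that moment both copies were tight, so $u'$ was already paying both. Therefore

$$c_{au'},\,c_{bu'}<v_{u'}\le r_t\qquad\text{and}\qquad c_{bu}\le v_u<r_t.$$

A distance smaller than $r_t$ is at most $r_{t-1}$, so (1) gives $c_{au}\le 3r_{t-1}$. But when the turn of $u$ began, $a$ was open and $v_u=r_{t-1}$. So $u$ was served and would have been skipped, a contradiction. ∎

**Theorem 1.** *The algorithm is a deterministic polynomial-time 3-approximation for SFL, as defined in Section 3.1.*

*Proof.* Using the final budgets, define for each set $T$ of copies

$$\phi_u(T)=c(u,T)+\sum_{a\in T}(v_u-c_{au})^+ .$$

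By (2), $\sum_u w_u\phi_u(T)\le\operatorname{cost}(T)$. Equality holds for $T=S$, since open copies are tight. Also $\phi_u(T)\ge v_u$, as one sees by keeping in the sum only the copy nearest to $u$.

We claim that $\phi_u(S)\le 3v_u$. If $u$ pays nothing to open copies, this holds because $u$ is served. Otherwise $u$ makes a positive payment to some $a\in S$, and $c(u,S)+(v_u-c_{au})\le v_u$. Since $u$ can use only two labels, Lemma 1 leaves at most one other positive term in $\phi_u(S)$. That term is at most $v_u$, which proves the claim.

Hence, for every solution $T$,

$$\operatorname{cost}(S)=\sum_u w_u\phi_u(S)\le 3\sum_u w_uv_u\le 3\sum_u w_u\phi_u(T)\le 3\operatorname{cost}(T).$$

For the running time, there are at most $|F||D|+1$ rounds, each with at most $m|D|$ turns. Step 2(a) sets $w_uv_u$ to the smaller of $w_ur_t$ and

$$\min_a\Big(w_uc_{au}+f_a-\sum_{u'\ne u}(w_{u'}v_{u'}-w_{u'}c_{au'})^+\Big),$$

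and step 2(b) can open any copy attaining this minimum. By induction, every $w_uv_u$ is an integer combination of the finite numbers $f_a$ and $w_{u'}r_s$. It is also at most the optimal cost, so all numbers have polynomial length. ∎

This proves Theorem 6 of [12], with 3 in place of 8.

**Extensions.** The same argument gives the further conclusions of [12, Section 5.3], and a little more.

*The LP bound.* The relaxation in [12], stated there for demands in $\{0,1\}$, has non-negative variables satisfying $\sum_i x_{ij}^k\ge1$ and $x_{ij}^k\le y_i^0+y_i^k$ for each request $u=(j,k)$. Since $v_u\le c_{ij}+(v_u-c_{ij})^+$ for every $i$, these constraints give

$$v_u\le\sum_i c_{ij}x_{ij}^k+\sum_i (y_i^0+y_i^k)(v_u-c_{ij})^+ .$$

Multiply by $w_u$, sum over $u$, and apply (2). This shows that $\sum_u w_uv_u$ is at most the cost of $(x,y)$. So $\operatorname{cost}(S)$ is at most three times the LP optimum.

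*Scenario-dependent transport prices.* If scenario $k$ multiplies all service costs by $\gamma_k>0$, use the weights $w_u=p_k\gamma_kd_j^k$. Nothing else changes.

*Requests of weight zero.* One may allow $p_k=0$ or $\gamma_k=0$ and still require the affected requests to be connected. Let $N$ be a common denominator of the finite numbers $f_a$ and $w_uc_{au}$. Give those requests a weight $\varepsilon>0$ with $3\varepsilon m|D|\max_{i,j}c_{ij}<1/N$. The true cost of the output is then less than $3\,\mathrm{OPT}+1/N$. Both this cost and $\mathrm{OPT}$ are multiples of $1/N$, so the cost is at most $3\,\mathrm{OPT}$.

*More stages.* Suppose that a scenario tree with $h$ levels is given explicitly, and that a request at a leaf may use facilities opened at any node on its path from the root. Take the nodes as labels, and weight costs by the probability of reaching each node. Inequality (1) and Lemma 1 are unchanged. Each request can use at most $h$ labels, so the ratio is $\max\{3,h\}$.

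## 4. Conclusion

A constant ratio for two-stage metric facility location with explicit scenarios follows from dual ascent alone, provided that each request accepts a facility within three times its budget. The metric is used once, in Lemma 1. The number of stages is also used once, to count the labels available to a request. The argument does not reach the smaller ratios known from LP rounding [2], and it would be interesting to obtain those by an equally short proof.
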